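\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{assu}{\textbf{Assumption}}
\newtheorem{rem}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\REG}{\boldsymbol{REG}_{T}^{d}}
\newcommand{\NREG}{\boldsymbol{NREG}_{T}^{d}}

\begin{document}

\title{Online Distributed Optimization with Symmetric Heavy-Tailed Gradients: Communication Lower Bound of Regrets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how small the high probability regrets of online distributed optimization can be when the gradient noises are independent, symmetric, and have only a $p$-th moment, $1<p<2$. A fixed number $N\ge2$ of agents, with smooth Lipschitz objectives in a fixed dimension, exchange $b$-bit messages over $B$-strongly connected graphs. The local objectives and the noise laws may change in every round, and only the sum of the objectives obeys a variation budget $V$. Let $\Phi=\max\{1,B/b\}^{(2-p)/(4p)}$, let $\delta\le1/8$ be the failure probability, and let the horizon $T$ exceed $1+V$ times a fixed polynomial in $B\log(T/\delta)$. For the convex case with path length at most $V$, we prove that no algorithm guarantees dynamic regret of order smaller than $\Phi\sqrt{T(1+V+\log(1/\delta))}$. For the non-convex case with function variation at most $V$, where $V\ge1$, we prove the lower bound $\Phi\sqrt{TV}$. An algorithm with shared randomness and known parameters attains the non-convex bound, and attains the convex bound for coordinate-separable objectives, with no logarithmic gap. In these settings symmetry restores the rate $\sqrt T$, but the bit rate of the network stays in the leading term however long the horizon is.
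\end{abstract}

\section{Introduction}

In distributed optimization, a network of agents minimizes a sum of local functions, each of which is seen by one agent only \cite{NO}. In applications such as target tracking, these functions change with time and their gradients are measured with heavy-tailed errors. Moreover, the algorithm is often run only once, so its guarantee should hold with high probability.

This setting is studied by Yang, Lu and Wang \cite{YLW}. For noise with a finite $p$-th moment, their clipped gradient algorithm has dynamic regret $\mathcal O(T^{\frac{1+p}{2p}}(1+C_T+\log\frac1\delta))$ for convex objectives, where $C_T$ is the path length of the minimizers. For non-convex objectives, $C_T$ is replaced by the variation $D_T$ of the global function. Sharper results have since been obtained under the moment condition. In \cite{ZLiu,Agg}, the minimax expected regret of a single learner on a compact domain is determined, and its noise term is $T^{1/p}(1+C_T)^{1-1/p}$. In \cite{ACS}, decentralized clipped gradient descent is shown to reach the optimal rate, up to logarithms, for a fixed non-convex objective, with the network appearing in higher-order terms only. Such asymptotic network independence is familiar for noise of finite variance \cite{POP}, even with compressed messages \cite{KSJ}.

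The simulations of \cite{YLW}, however, use Student's $t_2$ noise, which is symmetric. For a fixed objective, symmetry is known to give exponents that do not depend on $p$ \cite{CWH,PGKG,ABJK}, also over networks \cite{YJK}. It is therefore natural to hope that symmetry reduces the regrets of \cite{YLW} to order $\sqrt T$, and that the network again becomes negligible.

We show that the second hope fails when messages have finite length. The reason is a particular feature of the model in \cite{YLW}: both $C_T$ and $D_T$ constrain only the \emph{sum} of the local functions. The local gradients may thus carry fluctuations that cancel in the sum. An agent that suppresses its own outliers also suppresses part of these fluctuations, and the cancellation is lost. To restore it, the agents have to compare the times at which their outliers occurred. The main contributions are as follows. They hold under Assumptions \ref{a1}--\ref{a3} and the horizon condition (\ref{horizon}), for a fixed dimension and a fixed number of agents.

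1. We prove lower bounds for all algorithms that send $b$-bit messages over $B$-strongly connected graphs. For both regrets, the square-root rate is multiplied by $\max\{1,B/b\}^{(2-p)/(4p)}$. Two agents and one dimension suffice. The agents may have unlimited memory and may interact arbitrarily. The noise laws in the examples vary with time.

2. We give an algorithm, using shared randomness and known parameters, that matches the lower bounds up to constant factors. It does so for non-convex objectives and for coordinate-separable convex objectives. On these classes, with symmetric noise, the exponent $\frac{1+p}{2p}$ of \cite{YLW} becomes $\frac12$, and the linear dependence on the variation becomes a square root.

Network factors are known to multiply $\sqrt T$ in decentralized online optimization with adversarial losses, where they are caused by delay \cite{Wan,YYJZ}. Bit constraints are known to matter when each gradient is compressed separately to fewer bits than its dimension \cite{MT}. Our factor has a different origin. It equals one when $b\ge B$, although information may then still be delayed by about $B$ rounds, and it is present in dimension one. To our knowledge, neither this factor nor its exponent has been obtained before.

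Several tools are borrowed. The information inequalities follow the method of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}, with the conditioning of \cite{BBCR}. Lemma \ref{l1} is a form of J.~Liu's bound for correlations between rare events \cite{JLiu}, for which we give a short proof. The intersection protocol adapts \cite{HW,BCKWY}. Splitting the horizon into independent tests is the method of \cite{BGZ,YZJY}. The new ingredients are the multiscale example of Lemma \ref{l3} and the estimator (\ref{est}) that matches it.

\textbf{Notations}: We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. $\KL$ and $I$ denote relative entropy and mutual information, in nats. The symbols $\lesssim,\gtrsim,\asymp$ hide positive \emph{constants}, which depend only on the parameters $N,d,p,\sigma,L,B_g,B_X$ introduced below. Constants never depend on $T,V,B,b,\delta$.

Section \ref{S2} formulates the problem and the algorithm. Section \ref{S3} states the results, and Section \ref{S4} presents the examples behind the lower bounds. Section \ref{S5} concludes. The proofs are in the Appendix.

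\section{Preliminaries and Problem Formulation}\label{S2}
\subsection{Online Distributed Optimization with Symmetric Noise}

Consider $N\ge2$ agents. In round $t\in[T]$, agent $i$ selects $x_{i,t}\in\mathbb R^d$ and observes $\nabla f_{i,t}(x_{i,t})+\xi_{i,t}(x_{i,t})$. The global objective is $f_t=\sum_if_{i,t}$. An \emph{instance} consists of the functions $f_{i,t}$, minimizers $x_t^*$ of $f_t$, and the laws of the noises, all fixed in advance. Following \cite{YLW}, the regrets are
\[
\REG=\sum_{t=1}^T\sum_{i=1}^N\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad
\NREG=\sum_{t=1}^T\sum_{i=1}^N\|\nabla f_t(x_{i,t})\|^2,
\]
where we subtract the benchmark once per agent. The variations are
\[
C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad D_T=\sum_{t=2}^T\sup_x|f_t(x)-f_{t-1}(x)|.
\]
Fix $p\in(1,2)$ and positive numbers $\sigma,L,B_g,B_X$.

\begin{assu}\label{a1}
The random maps $\xi_{i,t}(\cdot)$ are independent over $(i,t)$. For every $x$, the vectors $\xi_{i,t}(x)$ and $-\xi_{i,t}(x)$ have the same law, and $\E\|\xi_{i,t}(x)\|^p\le\sigma^p$.
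\end{assu}

\begin{assu}\label{a2}
Every $\nabla f_{i,t}$ is $L$-Lipschitz and has norm at most $B_g$. Moreover, $\|x_t^*\|\le B_X$.
\end{assu}

\begin{assu}\label{a3}
The communication digraphs $\mathcal G_t$ are $B$-strongly connected, i.e., the union of any $B$ consecutive graphs is strongly connected.
\end{assu}

As in \cite{YLW}, the noise law may depend on $i$, $t$ and $x$. Assumption \ref{a2} places on the problem data the bounds that \cite{YLW} places on the trajectories. We call $f_t$ \emph{separable} if it is a sum of functions of single coordinates. This always holds when $d=1$.

In a \emph{$b$-bit algorithm}, each agent ends each round by sending a word of $\{0,1\}^b$ along its outgoing edges. Its decisions and messages are arbitrary measurable functions of its own history and of a random seed shared by all agents. They may depend on all parameters, including $T$, $\delta$ and a bound $V$ on the variation. Any implementation of the algorithm of \cite{YLW} that transmits states as $b$-bit words is of this kind. We write
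\[
\beta=\max\{1,B/b\},\qquad \Phi=\beta^{\frac{2-p}{4p}},\qquad \vartheta=\log\frac1\delta .
\]
Both theorems assume that, for a sufficiently large constant $A$,
\begin{equation}\label{horizon}
0<\delta\le\frac18,\qquad T\ge A(1+V)\Big(B\log\frac T\delta\Big)^{21}.
\end{equation}
The exponent $21$ has not been optimized. For fixed $B$ and $\delta$, condition (\ref{horizon}) allows every $V$ up to $T$ divided by a power of $\log T$.

\subsection{Online Distributed Folded Stochastic Gradient Descent}\label{S22}

A designated agent can deliver $b$ bits to everybody in $NB$ rounds. The others start from the zero word, and all agents forward the bitwise OR of what they have seen. By Assumption \ref{a3}, a new agent is reached in every $B$ rounds. We call this \emph{posting}. A protocol with a fixed order of speakers, self-delimiting messages, $\tau$ bits and $\tau'$ turns therefore takes at most
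\begin{equation}\label{board}
NB(\tau/b+\tau')\le N\beta\tau+NB\tau'
\end{equation}
rounds.

Let $\rho\in(0,\frac14]$ be a small constant, and put $\gamma=1-p/2$ and
\[
\bar\sigma=\lceil\sigma+B_g+1\rceil,\quad \ell_*=\Big\lceil\frac{\log_2\beta}{2p}\Big\rceil,\quad \lambda=5\bar\sigma2^{\ell_*},\quad m=\Big\lceil\frac{\beta^2}{\rho}\Big\rceil,\quad \rho_\ell=\frac{\rho\,2^{-\gamma\ell}}{\sqrt\beta}.
\]
Let $\lambda_\ell=2^{-\ell}\lambda$ for $0\le\ell<\ell_*$, and $\lambda_{\ell_*}=0$. In place of clipping we use the \emph{folding} operator $\Psi$. It is the function of period $4N\lambda$ with
\[
\Psi(y)=y\ \text{ on }[-N\lambda,N\lambda],\qquad \Psi(y)=2N\lambda-y\ \text{ on }[N\lambda,3N\lambda].
\]
It is odd and $1$-Lipschitz. We also use dithered rounding \cite{Sch}, $\rd(y)=\lfloor y+U+\frac12\rfloor-U$, where $U$ is a fresh shared uniform variable on $[0,1)$. For every $y$, the error $\rd(y)-y$ is uniform on $(-\frac12,\frac12]$, and $\rd(y)$ is described by one integer.

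Consider one coordinate and a block of $m$ rounds in which all agents play the same point. Let $g_{i,t}$ be the result of applying $\rd$ to this coordinate of the observation of agent $i$. Define
\begin{align*}
r_t&=\Psi\Big(\sum_ig_{i,t}\Big)-\sum_i\Psi(g_{i,t}),\\
\mathcal T_\ell&=\{t:\ |g_{i,t}|\ge\lambda\text{ and }|g_{i',t}|\ge\lambda_\ell\text{ for some }i\ne i'\},\qquad \mathcal T_{-1}=\emptyset .
\end{align*}
Give each round a further shared uniform mark in $[0,1]$, and let $\mathcal I_\ell$ be the set of rounds with mark at most $\rho_\ell$. The estimator for the block is
\begin{equation}\label{est}
\widehat S=\sum_{i=1}^N\rd\Big(\sum_t\Psi(g_{i,t})\Big)+\sum_{\ell=0}^{\ell_*}\ \sum_{t\in\mathcal I_\ell\cap(\mathcal T_\ell\setminus\mathcal T_{\ell-1})}\frac{r_t}{\rho_\ell}.
\end{equation}
It is computed in three steps.

(i) Each agent posts the integer that describes its term of the first sum.

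(ii) For each $\ell$ and each ordered pair $i\ne i'$, the protocol of Lemma \ref{l4} reveals the intersection of
\begin{equation}\label{sets}
S=\{t\in\mathcal I_\ell:|g_{i,t}|\ge\lambda\}\quad\text{and}\quad S'=\{t\in\mathcal I_\ell:|g_{i',t}|\ge\lambda_\ell\}.
\end{equation}
This gives every $\mathcal I_\ell\cap\mathcal T_\ell$. Since $\mathcal I_\ell\subset\mathcal I_{\ell-1}$, it gives all the index sets in (\ref{est}).

(iii) For each round $t$ found, each agent posts the integer describing $g_{i,t}$, modulo $4N\lambda$. By periodicity, this determines $r_t$.

The algorithm, which we call ODFSGD, works in epochs of $q=\lceil A_1B^4\log(T/\delta)\rceil$ blocks, where $A_1$ is a large constant. An epoch thus has $n_0=qm$ rounds. In epoch $e$ all agents play the same point $x_e$. During epoch $e+1$ they compute (\ref{est}) for all blocks and coordinates of epoch $e$, concatenating the messages that belong to the same turn. Let $G_e\in\mathbb R^d$ be the sum over the blocks. Then
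\begin{equation}\label{alg}
x_1=x_2=0,\qquad x_{e+2}=\mathcal P(x_e-\eta G_e).
\end{equation}
Here $\mathcal P$ is the projection onto $\{\|x\|\le B_X\}$ in the convex case, and the identity in the non-convex case. If the computation is unfinished at the end of epoch $e+1$, the agents set $x_{e+2}=x_e$. Interleaving two runs is the usual way of handling a delay \cite{WO}.

\section{Main Results}\label{S3}

We begin with five lemmas. The first three serve the lower bounds and concern two parties, Alice and Bob. The first shows that a correlation between rare events is hard to detect by communication.

\begin{lemma}\label{l1}
Let $X$ and $Y$ be independent, and also conditionally independent given a finitely valued variable $W$. Let $u,w$ take values in $[-1,1]$, with $\E w(Y)=0$ and $\E|u(X)|,\E|w(Y)|\le\alpha$. Then
\[
\E\Big[u(X)^2\,\big(\E[w(Y)|W]\big)^2\Big]\le12\alpha\big(I(X;W)+I(Y;W)\big).
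\]
\end{lemma}

\textit{Proof:} See Appendix \ref{p1}.

\begin{lemma}\label{l2}
Let $Q=Q_X\otimes Q_Y$ and $P=(1+H)Q$ be probability laws, where $|H|\le\frac12$ and
\[
H(x,y)=H_0(x,y)+\sum_lc_lu_l(x)w_l(y).
\]
Suppose that the sum is finite and that, under $Q$, the functions $u_l,w_l$ are centered, take values in $[-1,1]$, and have $L^1$ norms at most $\alpha_l$. Alice holds $X^n$, Bob holds $Y^n$, and $\Pi$ is the transcript of a deterministic interactive protocol of at most $\tau$ bits. Then the relative entropy of the law of $(X^n,\Pi)$ under $P^{\otimes n}$, with respect to its law under $Q^{\otimes n}$, is at most
\[
4n\|H_0\|_{L^2(Q)}^2+192\,\tau\,\Gamma^2,\qquad \Gamma=\sum_l|c_l|\sqrt{\alpha_l}.
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{p2}.

Next we construct the noise. Let $J=\lfloor\log_4\beta\rfloor$. To each \emph{label} $j\in\{0,\dots,J\}$ attach a probability and a scale,
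\[
\pi_j=2^{-\min\{j+1,J\}},\qquad z_j=\frac{\sigma}{28}\,2^{J/p-5(J-j)/4}.
\]
Let $F$ be the matrix with $F_{j+1,j}=-F_{j,j+1}=\pi_0+\dots+\pi_j$ for $j<J$, with $F_{JJ}=1$, and with all other entries zero. Its $k$-th column sums to $\pi_k$, and its $j$-th row sums to $-\pi_j+2\cdot\mathbf 1_{\{j=J\}}$. Hence $M_{jk}=\frac12\big(F_{jk}/(\pi_j\pi_k)-1\big)$ satisfies
\begin{equation}\label{cancel}
\sum_j\pi_jM_{jk}=0,\qquad 1+\sum_k\pi_kM_{jk}=2^J\mathbf 1_{\{j=J\}}.
\end{equation}
For $\chi\in[0,1]$ define the stochastic matrix $R_\chi=\chi2^{-J}\mathrm{Id}+(1-\chi2^{-J})\mathbf 1\pi^\top$, and let $\widetilde M=2^JM(R_1^{-1})^\top$.

Fix $s>0$. A \emph{trial} with parameters $\theta\in\{0,1\}$ and $\chi\in[0,1]$ runs as follows. Draw independent \emph{hints} $j',k'\sim\pi$, and set $\mu=\theta s\widetilde M_{j'k'}$. Given the hints, independently draw labels $j\sim R_\chi(j',\cdot)$ and $k\sim R_1(k',\cdot)$, and standard logistic variables $Z,Z'$. Alice and Bob receive, respectively,
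\begin{equation}\label{trial}
X=\Big(j,\ Z+\frac{\theta s\chi+\mu}{z_j}\Big),\qquad Y=\Big(k,\ Z'-\frac{\mu}{z_k}\Big).
\end{equation}
Here $\theta s\chi$ will be a change in the global gradient, and $\pm\mu$ will be the local fluctuations that cancel in the sum. By (\ref{cancel}), neither party alone sees $\theta$ to first order, except on the rare and very noisy label $j=J$.

In the \emph{testing game}, $\theta$ is a fair bit and $n$ fresh trials are run. Alice chooses the parameter $\chi$ of each trial from what she has seen so far. The parties exchange at most $4nb/B$ bits in total, and then Alice guesses $\theta$.

\begin{lemma}\label{l3}
Let $s\le10^{-6}\sigma\beta^{-5}$ and $\mathcal K=10^{10}ns^2/(\sigma\Phi)^2$. In the testing game, Alice errs with probability at least $\frac12(1-\sqrt{2\mathcal K})$. If $\chi=1$ in every trial, her error probability is also at least $\frac14\exp(-\mathcal K)$.
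\end{lemma}

\textit{Proof:} See Appendix \ref{p3}.

The remaining two lemmas describe the algorithm.

\begin{lemma}\label{l4}
Let two agents hold $S,S'\subset[m]$, let $\ell\ge0$ be an integer, and put $\nu=\lceil\log_2(m+1)\rceil$. There is a protocol with $2\ell+2\nu+2$ turns, each of $\mathcal O(m\nu)$ bits, that always reveals $S\cap S'$ to all listeners. Its expected length is
\[
\mathcal O\big((\ell+1)|S|+4^{-\ell}|S'|+\nu|S\cap S'|+\nu(\ell+\nu)\big).
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{p4}.

Let $\E_e$ and $\Var_e$ be conditional on the noises and shared variables attached to epochs before $e$. We write $t\in e$ for the rounds of epoch $e$.

\begin{lemma}\label{l5}
Under Assumptions \ref{a1}--\ref{a3}, the constants $\rho$ and $A_1$ can be chosen so that the computation of $G_e$ misses its deadline with conditional probability at most $\delta/(2T)$. Moreover, there are diagonal matrices $\Lambda_t$, with diagonal entries in $[\frac12,1]$, such that
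\[
\E_eG_e=\sum_{t\in e}\Lambda_t\nabla f_t(x_e),\qquad \E_e\|G_e-\E_eG_e\|^2\lesssim n_0\Phi^2,\qquad \|G_e\|\lesssim n_0B.
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{p5}.

\subsection{Convex Case}

We can now state the first main result.

\begin{thm}\label{t1}
Let $V\ge0$, and let (\ref{horizon}) hold.

(a) There is a graph sequence satisfying Assumption \ref{a3} with the following property. For every $b$-bit algorithm there is an instance satisfying Assumptions \ref{a1}--\ref{a2}, with convex separable $f_{i,t}$ and $C_T\le V$, on which, with probability greater than $\delta$,
\[
\REG\gtrsim\Phi\sqrt{T\Big(1+V+\log\frac1\delta\Big)}.
\]

(b) Under Assumptions \ref{a1}--\ref{a3}, let every $f_t$ be convex and separable, and let $C_T\le V$. Then algorithm (\ref{alg}) with $\eta=\Phi^{-1}\sqrt{(1+V+\vartheta)/T}$ satisfies, with probability at least $1-\delta$,
\[
\REG\lesssim\Phi\sqrt{T\Big(1+V+\log\frac1\delta\Big)}.
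\]
\end{thm}

\textit{Proof:} See Appendix \ref{p6}.

\begin{rem}
The exponent can be read as follows. The slowest link carries about one bit every $\beta$ rounds. Two independent noises can exceed a level $\lambda$ simultaneously about once every $\lambda^{2p}$ rounds. These two periods agree at $\lambda\asymp\beta^{1/(2p)}$. Noise truncated at this level can have standard deviation $\lambda^{1-p/2}\asymp\Phi$. The exponent of $\beta$ tends to $\frac14$ as $p\to1$, and to $0$ as $p\to2$.
\end{rem}

\subsection{Non-convex Case}

In the non-convex case, separability is not needed.

\begin{thm}\label{t2}
Let $V\ge1$, and let (\ref{horizon}) hold.

(a) There is a graph sequence satisfying Assumption \ref{a3} with the following property. For every $b$-bit algorithm there is an instance satisfying Assumptions \ref{a1}--\ref{a2}, with $D_T\le V$, on which $\NREG\gtrsim\Phi\sqrt{TV}$ with probability at least $1/7$.

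(b) Under Assumptions \ref{a1}--\ref{a3}, let $D_T\le V$. Then algorithm (\ref{alg}) with $\eta=\Phi^{-1}\sqrt{V/T}$ satisfies $\NREG\lesssim\Phi\sqrt{TV}$ with probability at least $1-\delta$.
\end{thm}

\textit{Proof:} See Appendix \ref{p7}.

Theorem \ref{t2} also tells how much communication is needed to make the network negligible.

\begin{corollary}
Let $V\ge1$, and let (\ref{horizon}) hold. Suppose that a $b$-bit algorithm guarantees $\NREG\le a\sqrt{TV}$ with probability at least $1-\delta$ whenever Assumptions \ref{a1}--\ref{a3} hold and $D_T\le V$. Then $b\gtrsim a^{-4p/(2-p)}B$. Conversely, $b\ge B$ suffices for a constant $a$.
\end{corollary}

\textit{Proof:} Part (a) gives $\Phi\lesssim a$, and $B/b\le\Phi^{4p/(2-p)}$. The converse is part (b) with $\Phi=1$.

\begin{rem}
Thus a constant number of bits per gradient sample must cross the network, even though the global objective varies slowly. The lower bounds are worst-case statements over Assumption \ref{a1}. Their noise laws change with $t$, and in Theorem \ref{t2} also with $x$. They make no claim about a single fixed law such as $t_2$.
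\end{rem}

\section{Examples}\label{S4}

This section describes the instances used in the lower bounds. The graph is the undirected path $1,2,\dots,N$, except that the edge $\{1,2\}$ is present only when $B$ divides $t$. It satisfies Assumption \ref{a3}. With weight $\frac13$ on each present edge and the remaining weight on the diagonal, it also satisfies the conditions on weights in \cite{YLW}.

Let $B\le n\le T$ and $0<s\le c_0\beta^{-5}$, where $c_0$ is a sufficiently small constant. Divide the horizon into $\lfloor T/n\rfloor$ phases of $n$ rounds, and give each phase an independent fair bit $\theta$. Leftover rounds use the bit of the last phase. For each round draw independent hints $j'_t,k'_t\sim\pi$, and put $\mu_t=\theta s\widetilde M_{j'_tk'_t}$. With $y$ denoting the first coordinate of $x$, let
\begin{equation}\label{inst}
f_{1,t}(x)=\int_0^y\Big(h(v)+\big(\theta-\tfrac12\big)s\chi(v)\Big)dv+\mu_ty,\qquad f_{2,t}(x)=-\mu_ty .
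\end{equation}
The functions $h$ and $\chi$ are given below, with $|h|\le s$ and $0\le\chi\le1$. The noise acts on the first coordinate. For agent $1$ it is $z_jZ$ with $j\sim R_{\chi(y)}(j'_t,\cdot)$. For agent $2$ it is $z_kZ'$ with $k\sim R_1(k'_t,\cdot)$. All other agents have zero functions and zero noise.

Every realization of the bits and hints is an admissible instance. Indeed, the noises are then independent and symmetric. Since $R_\chi(j',j)\le2\pi_j\le2^{1-j}$, $\E Z^2<4$ and $\sum_{i\ge0}2^{-i/4}<7$,
\[
\E|z_jZ|^p\le2^{p+1}\Big(\frac\sigma{28}\Big)^p\sum_{l=0}^J2^{(J-l)(1-5p/4)}\le14\Big(\frac\sigma{14}\Big)^p\le\sigma^p .
\]
By (\ref{Mbounds}) below, $|\mu_t|\le10\beta^2s$. So the gradients are bounded by $12\beta^2s\le B_g$.

Call a point \emph{misplaced} if $\theta=1$ and $y\ge0$, or if $\theta=0$ and $y<0$.

\subsection{Convex Case}\label{S41}

Take $\chi\equiv1$ and $h(y)=\operatorname{sgn}(y)\min\{L(|y|-B_X/2)_+,s\}$. The local functions are convex, separable and $L$-smooth. Choose the minimizer with first coordinate $(1-2\theta)(\frac{B_X}2+\frac s{2L})$ and other coordinates zero. Its norm is at most $B_X$, and
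\begin{equation}\label{CT}
C_T\le2B_X(\lfloor T/n\rfloor-1).
\end{equation}
We have $f_t\ge0$ at misplaced points, while $f_t=-sB_X/4$ at $y=(1-2\theta)B_X/2$. Thus a misplaced point contributes at least $sB_X/4$ to $\REG$.

\subsection{Non-convex Case}\label{S42}

Take $h(y)=\operatorname{sgn}(y)\min\{L|y|/2,s\}$ and $\chi=1-|h|/s$. The derivative of $f_t$ in $y$ is $h\pm(s-|h|)/2$. It is nondecreasing and $L$-Lipschitz, and it vanishes at a point with $|y|\le2s/L\le B_X$. So Assumption \ref{a2} holds, and the lower bound for $\NREG$ is obtained even on convex functions. At a misplaced point the derivative has magnitude at least $s/2$, so the point contributes at least $s^2/4$ to $\NREG$. A change of $\theta$ changes $f_t$ by at most $s\int_0^\infty\chi=s^2/L$. Hence
\begin{equation}\label{DT}
D_T\le\frac{Ts^2}{nL}.
\end{equation}

\section{Conclusion}\label{S5}

We have determined how far independent symmetric noise allows the regret bounds of \cite{YLW} to be improved by $b$-bit algorithms, over horizons satisfying (\ref{horizon}). The optimal orders are $\Phi\sqrt{TV}$ for non-convex objectives and $\Phi\sqrt{T(1+V+\log\frac1\delta)}$ for separable convex objectives, where $\Phi=\max\{1,B/b\}^{(2-p)/(4p)}$.

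For convex objectives that are not separable, the lower bound remains valid, but we do not prove a matching upper bound. The dependence on $N$ and $d$, and the rates at horizons shorter than (\ref{horizon}), are also left open.

\section{Appendix}

\subsection{Proof of Lemma \ref{l1}}\label{p1}

Let $\alpha_1=\E|u(X)|$ and $\alpha_2=\E|w(Y)|$. We may assume that both are positive. Write
\[
\E[|u(X)|\,|W]=\alpha_1(1+v_1),\qquad \E[|w(Y)|\,|W]=\alpha_2(1+v_2),\qquad \bar w=\E[w(Y)|W].
\]
Then $v_i\ge-1$ and $\E v_i=0$. The two independence assumptions give $\E[(1+v_1)(1+v_2)]=1$, so $\E[v_1v_2]=0$.

Let $K_1=\KL(P_{X|W}\|P_X)$ and $K_2=\KL(P_{Y|W}\|P_Y)$. Their means are $I(X;W)$ and $I(Y;W)$. Put $\omega_i=\min\{|v_i|,v_i^2\}$. The binary relative entropy of $a$ with respect to $a'$ is at least $a\log(a/a')-a+a'$. Data processing through a coin of bias $|u(X)|$, or $|w(Y)|$, therefore yields
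\begin{equation}\label{poisson}
K_i\ge\alpha_i\big((1+v_i)\log(1+v_i)-v_i\big)\ge\alpha_i\omega_i/3 .
\end{equation}
Pinsker's inequality gives $\bar w^2\le2K_2$. Also $\bar w^2\le|\bar w|\le\alpha_2(1+v_2)$. Using the first bound when $v_1\le1$ and the second when $v_1>1$, we obtain
\begin{equation}\label{split}
\alpha_1(1+v_1)\bar w^2\le4\alpha_1K_2+2\alpha_1\alpha_2\big(\omega_1+(v_1v_2)_+\big).
\end{equation}
If $v_1v_2<0$, one factor lies in $[-1,0)$, and so $|v_1v_2|\le\omega_1+\omega_2$. Hence $\E(v_1v_2)_+=\E(v_1v_2)_-\le\E(\omega_1+\omega_2)$. Since $u^2\le|u|$, the quantity in the lemma is at most the mean of the left side of (\ref{split}). By (\ref{poisson}), this mean is at most $12\alpha_2\E K_1+10\alpha_1\E K_2$. \hfill$\square$

\subsection{Proof of Lemma \ref{l2}}\label{p2}

Call a channel from $(X,Y)$ to a finitely valued $W$ \emph{rectangular} if the probability of each output is a function of $X$ times a function of $Y$. A protocol is such a channel. Under a product input law, $X$ and $Y$ remain independent given $W$.

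Feed a rectangular channel with $P$ and with $Q$. For a tuple $U$ of variables, let $\mathsf D_U$ be the relative entropy between its two laws. The chain rule and the conditional independence under $Q$ give
\[
\KL(P\|Q)=\mathsf D_{XYW}=\mathsf D_{XW}+\mathsf D_{YW}-\mathsf D_W+I_P(X;Y|W).
\]
Since $0\le\mathsf D_W\le\mathsf D_{YW}$, it follows that
\begin{equation}\label{sandwich}
\mathsf D_{XW}\le\KL(P\|Q)-I_P(X;Y|W)\le\mathsf D_{XW}+\mathsf D_{YW}.
\end{equation}

We first bound the right side for one sample. Relative entropy is at most the chi-square divergence, so $\mathsf D_{XW}\le\|\E_Q[H|X,W]\|_{L^2}^2$. Moreover, $\E_Q[u_lw_l|X,W]=u_l(X)\E_Q[w_l|W]$. Let $\mathcal J=I_Q(X;W)+I_Q(Y;W)$. Minkowski's inequality and Lemma \ref{l1} give
\[
\mathsf D_{XW}\le\big(\|H_0\|_{L^2}+\Gamma\sqrt{12\mathcal J}\big)^2\le2\|H_0\|_{L^2}^2+24\Gamma^2\mathcal J.
\]
The same bound holds for $\mathsf D_{YW}$. Next,
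\[
I_Q(X;W)\le I_Q(X;W|Y)\le2I_P(X;W|Y).
\]
The first inequality uses the independence of $X$ and $Y$ under $Q$. The second uses $Q\le2P$ and the formula $I(X;W|Y)=\min_r\E\,\KL(P_{W|X,Y}\|r(\cdot|Y))$, where $r$ ranges over kernels. Consequently,
\begin{equation}\label{single}
\KL(P\|Q)-I_P(X;Y|W)\le4\|H_0\|_{L^2}^2+96\Gamma^2\big(I_P(X;W|Y)+I_P(Y;W|X)\big).
\end{equation}

Now take $n$ samples, with all information terms computed under $P^{\otimes n}$. Let $U_t=(X_{<t},Y_{>t})$. By the left inequality of (\ref{sandwich}) for the $n$-fold laws, and by the chain rule, the relative entropy in the lemma is at most
\[
n\KL(P\|Q)-I(X^n;Y^n|\Pi)\le\sum_{t=1}^n\big(\KL(P\|Q)-I(X_t;Y_t|\Pi,U_t)\big).
\]
Given $U_t$, the pair $(X_t,Y_t)$ has law $P$, and $(X_t,Y_t)$, $X_{>t}$ and $Y_{<t}$ are independent. Thus the channel from $(X_t,Y_t)$ to $\Pi$ is rectangular, and (\ref{single}) applies for each value of $U_t$. Finally, independence across samples gives
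\[
\sum_tI(X_t;\Pi|Y_t,U_t)\le\sum_tI(X_t;\Pi|X_{<t},Y^n)=I(X^n;\Pi|Y^n)\le\tau .
\]
In the same way, $\sum_tI(Y_t;\Pi|X_t,U_t)\le\tau$. Summing (\ref{single}) over $t$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{l3}}\label{p3}

We have $|F_{jk}|\le1$, and $F_{jk}=0$ when $|j-k|>1$. Each row and each column of $F$ has at most two nonzero entries. Also $R_1^{-1}=2^J(\mathrm{Id}-(1-2^{-J})\mathbf 1\pi^\top)$ has absolute row sums at most $2^{J+1}$. Together with $\pi_j\ge2^{-j-1}$, these facts give
\begin{equation}\label{Mbounds}
\begin{gathered}
|M_{jk}|\le5\cdot4^{\min\{j,k\}},\qquad |\widetilde M_{jk}|\le10\cdot16^J,\\
\sum_k\pi_k|M_{jk}|\le3\cdot2^j,\qquad \sum_j\pi_j|M_{jk}|\le3\cdot2^k .
\end{gathered}
\end{equation}
Put $\kappa=(s/\sigma)2^{J(1/2-1/p)}$. Since $2^J>\sqrt\beta/2$, we have $\kappa^2\le2s^2/(\sigma\Phi)^2$.

\emph{Step 1: the likelihood ratio.} The kernel $R_\chi$ is reversible with respect to $\pi$. So the labels $j,k$ are independent with law $\pi$. Given the labels, the hints are independent with laws $R_\chi(j,\cdot)$ and $R_1(k,\cdot)$. For $\theta=0$, the pair $(X,Y)$ thus has a product law $Q$ that does not depend on $\chi$. For $\theta=1$, call its law $P_\chi$. In that case the first identity in (\ref{cancel}) gives
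\[
\E[\mu|j,k]=s(R_\chi\widetilde MR_1^\top)_{jk}=s2^J(R_\chi M)_{jk}=s\chi M_{jk}.
\]
Both shifts in (\ref{trial}) are bounded in magnitude by
\[
\varepsilon=11\cdot16^Js/z_0\le308\cdot2^{19J/4}s/\sigma .
\]
Since $s/\sigma\le10^{-6}2^{-10J}$, we have $\varepsilon\le10^{-3}$ and $5\varepsilon^2\le2^{-J/2}s/\sigma\le\kappa$.

The logistic density $\phi$ satisfies $-(\log\phi)'(a)=\psi(a):=\tanh(a/2)$ and $|(\log\phi)''|\le\frac12$. Using $|\exp(y)-1-y|\le y^2$ for $|y|\le1$, we get, for $|v|,|v'|\le\varepsilon$,
\[
\Big|\frac{\phi(a-v)\phi(a'-v')}{\phi(a)\phi(a')}-1-v\psi(a)-v'\psi(a')\Big|\le5\varepsilon^2 .
\]
Write $X=(j,a)$ and $Y=(k,a')$, and average over the hints. This yields
\begin{equation}\label{lr}
\Big|\frac{dP_\chi}{dQ}-1-\chi H_1\Big|\le\kappa,\qquad H_1=s\Big(\frac{(1+M_{jk})\psi(a)}{z_j}-\frac{M_{jk}\psi(a')}{z_k}\Big),
\end{equation}
with $|H_1|\le2\varepsilon$.

\emph{Step 2: decomposition into rare events.} Let $\overline M_l=\sum_k\pi_kM_{lk}$. By (\ref{cancel}), $|\overline M_l|\le2^l$. Define
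\[
u_l(j,a)=\mathbf 1_{\{j=l\}}\psi(a),\qquad w_l(Y)=\frac{M_{lk}-\overline M_l}{6\cdot4^l},\qquad w'_l(X)=-\frac{M_{jl}}{6\cdot4^l}.
\]
By (\ref{cancel}) and (\ref{Mbounds}), these functions are centered under $Q$, are bounded by $1$, and have $L^1$ norms at most $2^{-l}$. The second identity in (\ref{cancel}) gives
\begin{equation}\label{dec}
H_1=\frac{s2^J}{z_J}u_J(X)+\sum_{l=0}^J\frac{6s4^l}{z_l}\big(u_l(X)w_l(Y)+w'_l(X)u_l(Y)\big).
\end{equation}
The first term has $L^2$ norm at most $s2^{J/2}/z_J=28\kappa$. For the sum,
\[
\Gamma=12s\sum_{l=0}^J\frac{2^{3l/2}}{z_l}=336\cdot2^J\kappa\sum_{l=0}^J2^{-(J-l)/4}\le2352\cdot2^J\kappa .
\]
If $J=0$, then $M=0$ and the sum can be dropped. If $J\ge1$, then $B/b\ge4^J$, and at most $4n4^{-J}$ bits are exchanged. So Lemma \ref{l2} applies both to $P=P_1$ and to $P=(1+H_1)Q$, with $\|H_0\|_{L^2}\le29\kappa$. In both cases, the relative entropy of Alice's view is at most
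\begin{equation}\label{klb}
\big(4\cdot29^2+768\cdot2352^2\big)n\kappa^2\le\mathcal K .
\end{equation}

\emph{Step 3: testing.} We may fix any randomness of the parties. Any test between two equally likely laws errs with probability at least $\frac12(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance. By the Bretagnolle--Huber inequality \cite{Tsy}, it also errs with probability at least $\frac14\exp(-\KL)$. With (\ref{klb}) for $P_1$, this proves the claim for $\chi\equiv1$.

For adaptive $\chi$, consider the modified game in which $P_\chi$ is replaced by $(1+\chi H_1)Q$. By (\ref{lr}) and the chi-square bound, the relative entropy of $P_\chi$ with respect to this law is at most $2\kappa^2$. By the chain rule, the relative entropy between the two games under $\theta=1$ is at most $2n\kappa^2\le\mathcal K$.

Every term of (\ref{dec}) contains a centered function of $X$, so $(1+H_1)Q$ has second marginal $Q_Y$. Suppose that the parties hold independent samples of $(1+\theta H_1)Q$. In each trial, Alice first chooses $\chi$. She then keeps her sample with probability $\chi$, and otherwise replaces it by a fresh draw from $Q_X$. The resulting pair has law $(1+\theta\chi H_1)Q$, so this simulates the modified game. Conditioning on Alice's extra randomness shows that (\ref{klb}) holds for the modified game. Two applications of Pinsker's inequality now give $\mathrm{TV}\le2\sqrt{\mathcal K/2}$ for Alice's view in the original game. \hfill$\square$

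\subsection{Proof of Lemma \ref{l4}}\label{p4}

Each agent keeps a current set, initially $S$ or $S'$. In a \emph{filter step}, the speaker posts the size $a$ of its current set. It then posts, as a string of $2a$ bits, the image of this set under a fresh shared uniformly random map $[m]\to[2a]$. The other agent deletes each of its elements whose image is not marked. If $a=0$, it deletes all of them. Elements of $S\cap S'$ are never deleted. Any other element of the listener survives with probability at most $\frac12$.

First the holder of $S$ makes $2\ell$ filter steps, at a cost of at most $2\ell(2|S|+\nu)$ bits. Then the agents alternate for $\nu$ pairs of steps. After $r$ pairs, the expected sizes of the current sets are at most $|S\cap S'|+2^{-r}|S|$ and $|S\cap S'|+2^{-r}4^{-\ell}|S'|$. Finally, each agent posts the size and the elements of its current set, using $\nu$ bits for each. The two lists have expected total size at most $2|S\cap S'|+2$, and their intersection is $S\cap S'$. Adding up the costs proves the lemma. \hfill$\square$

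\subsection{Proof of Lemma \ref{l5}}\label{p5}

Condition on the earlier epochs, and fix a block and a coordinate. The variables $g_{i,t}$ are independent. Each is symmetric about the corresponding partial derivative $\bar g_{i,t}$ of $f_{i,t}$ at $x_e$. We have $\E|g_{i,t}|^p\le\bar\sigma^p$ and $\E|g_{i,t}-\bar g_{i,t}|\le\bar\sigma$. Note that $\lambda^p\asymp2^{p\ell_*}\asymp\sqrt\beta$ and $\lambda^{2-p}\asymp\Phi^2$. Markov's inequality and independence give
\begin{equation}\label{tails}
\mathbb P(|g_{i,t}|\ge\lambda)\lesssim\frac1{\sqrt\beta},\qquad \mathbb P(|g_{i,t}|\ge\lambda_\ell)\lesssim\frac{2^{p\ell}}{\sqrt\beta},\qquad \mathbb P(t\in\mathcal T_\ell)\lesssim\frac{2^{p\ell}}\beta .
\end{equation}
For $\ell=\ell_*$ the middle bound holds because its right side is of constant order.

If $t\notin\mathcal T_{\ell_*}$, then all $|g_{i,t}|<\lambda$, so $r_t=0$. If $t\in\mathcal T_\ell\setminus\mathcal T_{\ell-1}$, then
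\begin{equation}\label{res}
|r_t|\lesssim2^{-\ell}\lambda .
\end{equation}
For $\ell=0$ this follows from $|\Psi|\le N\lambda$. For $\ell\ge1$, all but one of the $|g_{i,t}|$ are below $\lambda_{\ell-1}$, and the Lipschitz property gives $|r_t|\le2(N-1)\lambda_{\ell-1}$.

\emph{Length of the protocol.} In this paragraph the hidden constants do not depend on $\rho$. By (\ref{tails}), the sets (\ref{sets}) satisfy
\begin{align*}
\E\big[(\ell+1)|S|+4^{-\ell}|S'|\big]&\lesssim(\ell+1)2^{-\gamma\ell}\,\frac{\rho m}\beta,\\
\E|S\cap S'|&\lesssim2^{-\gamma\ell-p(\ell_*-\ell)}\,\frac{\rho m}\beta\le2^{-\gamma\ell_*}\,\frac{\rho m}\beta .
\end{align*}
Step (i) costs $\lesssim\nu$ bits, and step (iii) costs $\lesssim\nu$ bits per round found. Moreover, $\ell_*+1\lesssim\nu\lesssim(\ell_*+1)\log(1/\rho)$ and $(\ell_*+1)^3\lesssim\beta\le\rho m/\beta$. By Lemma \ref{l4}, the expected number of bits is
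\[
\lesssim\frac{\rho m}\beta\big(1+\nu(\ell_*+1)2^{-\gamma\ell_*}\big)+\nu^3\lesssim\rho\log^3(1/\rho)\,\frac m\beta .
\]
We fix $\rho$ so that this expectation is at most $m/(4Nd\beta)$.

With $\rho$ fixed, the protocol has $\lesssim\nu^2\lesssim\beta$ turns, and it always uses $\lesssim m\nu^3\lesssim m\beta$ bits. Add up the bits of the $d$ coordinates in each block. These $q$ totals are independent. By Hoeffding's inequality, their sum exceeds $n_0/(2N\beta)$ with probability at most $\exp(-cq/\beta^4)$, for a constant $c>0$. If $A_1$ is large, this is at most $\delta/(2T)$. Otherwise, by (\ref{board}), the computation takes at most $n_0/2+\mathcal O(B\beta)\le n_0$ rounds.

\emph{Mean.} Averaging (\ref{est}) over the marks and the outer roundings gives $\E\widehat S=\sum_t\E\Psi(\sum_ig_{i,t})$. Write $\sum_ig_{i,t}=\bar g+\zeta$, where $\bar g=\sum_i\bar g_{i,t}$. Then $|\bar g|\le N\bar\sigma$, the variable $\zeta$ is symmetric, and $\E|\zeta|\le N\bar\sigma$. Since $\Psi$ is odd,
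\[
\E\Psi(\bar g+\zeta)=\E\,\frac{\Psi(\zeta+\bar g)-\Psi(\zeta-\bar g)}2 .
\]
The fraction is $\bar g$ times a number in $[-1,1]$. Since $N\lambda\ge5N\bar\sigma$, this number is $1$ when $|\zeta|\le4N\bar\sigma$, an event of probability at least $\frac34$. So the expectation is $\bar g$ times a number in $[\frac12,1]$.

\emph{Variance and size.} Up to $N$ bounded rounding errors, $\widehat S$ is a sum of $m$ independent terms, one for each round. We have $\E\Psi(g_{i,t})^2\le(N\lambda)^{2-p}\bar\sigma^p$. By (\ref{tails}) and (\ref{res}), each term has second moment
\[
\lesssim\lambda^{2-p}+\sum_{\ell}\frac{2^{p\ell}}\beta\cdot\frac{4^{-\ell}\lambda^2}{\rho_\ell}\lesssim\lambda^{2-p}+\frac{\lambda^2}{\sqrt\beta}\sum_\ell2^{-\gamma\ell}\lesssim\Phi^2 .
\]
Each term has magnitude $\lesssim\lambda\sqrt\beta\lesssim\beta\le B$. Summing over the independent blocks, and then over the coordinates, completes the proof. \hfill$\square$

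\subsection{Proof of Theorem \ref{t1}}\label{p6}

\emph{Part (a).} Consider a phase of the random instance (\ref{inst}). Condition on the seed and on everything that happened before the phase. The bit $\theta$ of the phase is still fair. Let Alice simulate agent $1$, and let Bob simulate all other agents. Their observations can be computed from the trials (\ref{trial}), with $\chi$ evaluated at the point played by agent $1$. At most $2b\lceil n/B\rceil\le4nb/B$ bits cross the edge $\{1,2\}$. So the phase is a testing game.

Let Alice guess $\theta=1$ exactly when agent $1$ plays $y<0$ in at least half of the rounds. If she errs, at least $n/2$ points of agent $1$ are misplaced. If $\mathcal K\le\frac18$, Lemma \ref{l3} shows that the expected fraction of phases with an error is at least $\frac14$. This fraction lies in $[0,1]$, so it is at least $\frac18$ with probability at least $\frac17$. Since $n\lfloor T/n\rfloor\ge T/2$,
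\begin{equation}\label{mis}
\mathcal K\le\tfrac18\quad\Longrightarrow\quad\mathbb P\big(\text{agent $1$ plays at least $T/16$ misplaced points}\big)\ge\tfrac17 .
\end{equation}
This argument applies to both examples of Section \ref{S4}.

Now use the example of Section \ref{S41}, with $s=10^{-5}\sigma\Phi\sqrt{\mathcal K/n}$ and two choices of $(n,\mathcal K)$.

First take $n=\lceil T/(1+V/(2B_X))\rceil$ and $\mathcal K=\frac18$. By (\ref{CT}), $C_T\le V$. By (\ref{mis}), with probability at least $\frac17>\delta$, we have $\REG\gtrsim Ts\gtrsim\Phi\sqrt{T(1+V)}$.

Next take $n=T$ and $\mathcal K=\vartheta/5$. Then $C_T=0$. Since $\chi\equiv1$, Lemma \ref{l3} gives an error with probability at least $\frac14\delta^{1/5}$, which exceeds $\delta$ because $\delta\le\frac18$. On this event, $\REG\gtrsim Ts\gtrsim\Phi\sqrt{T\vartheta}$.

In both cases, (\ref{horizon}) and $\Phi^2\le B^{1/2}$ give $B\le n\le T$ and $s^2\lesssim A^{-1}B^{-20}$. So $s\le c_0\beta^{-5}$ when $A$ is large, as required. Take the choice with the larger bound. The probability is an average over the bits and hints, so it is attained or exceeded by one of their realizations. That realization is the required instance.

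\emph{Part (b).} We start with facts that are also used for Theorem \ref{t2}. We have $n_0\lesssim B^6\log(T/\delta)$. For either step size, (\ref{horizon}) therefore gives
\begin{equation}\label{small}
n_0\le T,\qquad \eta n_0B\vartheta\lesssim A^{-1/2}.
\end{equation}
Complete the last epoch by repeating the last functions. This at most doubles the horizon, leaves the variations unchanged, and does not decrease the regrets. We analyze (\ref{alg}) without deadlines. By Lemma \ref{l5}, this run coincides with the actual one with probability at least $1-\delta/2$. The same lemma gives
\begin{equation}\label{second}
\E_e\|G_e\|^2\lesssim n_0\Phi^2+n_0\sum_{t\in e}\|\nabla f_t(x_e)\|^2 .
\end{equation}
We use the following form of Freedman's inequality \cite{BLLRS}, which follows from $\exp(y)\le1+y+y^2$ for $y\le1$. If $\zeta_e$ is adapted and $\omega>0$ is a fixed number with $\omega|\zeta_e|\le\frac12$, then with probability at least $1-\delta/2$,
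\begin{equation}\label{free}
\sum_e\E_e\zeta_e\le\sum_e\zeta_e+\omega\sum_e\Var_e\zeta_e+\frac{\log(2/\delta)}\omega .
\end{equation}

Let $u_e$ be the minimizer at the first round of epoch $e$. Put
\[
\Delta=\sum_e\sum_{t\in e}\big(f_t(x_e)-f_t(x_t^*)\big),\qquad \zeta_e=\langle G_e,x_e-u_e\rangle-\frac\eta2\|G_e\|^2 .
\]
The projection is nonexpansive, so $2\eta\zeta_e\le\|x_e-u_e\|^2-\|x_{e+2}-u_e\|^2$. Replacing $u_e$ by $u_{e+2}$ in the last square changes it by at most $4B_X\|u_{e+2}-u_e\|$. Summing separately over odd and even epochs gives $\sum_e\zeta_e\lesssim(1+V)/\eta$.

By (\ref{small}), $|\zeta_e|\lesssim\|G_e\|\lesssim n_0B$, and (\ref{free}) applies with $\omega=\eta$. Smoothness gives $\|\nabla f_t(x)\|^2\le2NL(f_t(x)-f_t(x_t^*))$. Together with (\ref{second}), we obtain
\begin{equation}\label{cv1}
\sum_e\langle\E_eG_e,x_e-u_e\rangle\lesssim\frac{1+V+\vartheta}\eta+\eta T\Phi^2+\eta n_0\Delta .
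\end{equation}
Since $f_t$ is convex and separable, every coordinate contributes a nonnegative term to $\langle\nabla f_t(x_e),x_e-x_t^*\rangle$. Hence
\[
\langle\Lambda_t\nabla f_t(x_e),x_e-u_e\rangle\ge\tfrac12\big(f_t(x_e)-f_t(x_t^*)\big)-NB_g\|x_t^*-u_e\| .
\]
Thus the left side of (\ref{cv1}) is at least $\frac12\Delta-NB_gn_0V$. By (\ref{small}), for large $A$ the term $\eta n_0\Delta$ can be absorbed, and $n_0V\le V/\eta$. Therefore $\REG\le N\Delta\lesssim(1+V+\vartheta)/\eta+\eta T\Phi^2$. The choice of $\eta$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}\label{p7}

\emph{Part (a).} Use the example of Section \ref{S42} with
\[
n=\big\lceil\Phi\sqrt{T/V}\big\rceil,\qquad s^2=\min\{L,10^{-11}\sigma^2\}\,\frac{\Phi^2}n .
\]
Then $\mathcal K\le\frac18$, and (\ref{DT}) gives $D_T\le T\Phi^2/n^2\le V$. By (\ref{horizon}), $V\ge1$ and $\Phi\le B^{1/4}$, we have $B\le n\le T$ and $s^2\lesssim\Phi\sqrt{V/T}\le A^{-1/2}B^{-10}$. So $s\le c_0\beta^{-5}$ when $A$ is large. By (\ref{mis}), with probability at least $\frac17$,
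\[
\NREG\ge\frac{Ts^2}{64}\gtrsim\Phi\sqrt{TV}.
\]
As before, one realization of the bits and hints attains this probability.

\emph{Part (b).} We use the reductions of Appendix \ref{p6}, together with (\ref{small})--(\ref{free}). Let $\bar f_e$ be the global objective at the first round of epoch $e$. Put
\[
\Delta=\sum_e\sum_{t\in e}\|\nabla f_t(x_e)\|^2,\qquad \zeta_e=\langle G_e,\nabla\bar f_e(x_e)\rangle-\frac{NL\eta}2\|G_e\|^2 .
\]
Smoothness gives $\eta\zeta_e\le\bar f_e(x_e)-\bar f_e(x_{e+2})$. Sum separately over odd and even epochs. Since $f_1(0)-\min f_1\le NB_gB_X$, $D_T\le V$ and $V\ge1$, we get $\sum_e\zeta_e\lesssim V/\eta$.

The gradient of $f_t-\bar f_e$ is $2NL$-Lipschitz. One gradient step on this function shows that, at every point,
\[
\|\nabla f_t-\nabla\bar f_e\|^2\le8NL\sup_x|f_t(x)-\bar f_e(x)| .
\]
Moreover,
\[
\langle\Lambda_t\nabla f_t,\nabla\bar f_e\rangle\ge\tfrac12\|\nabla f_t\|^2-\|\nabla f_t\|\,\|\nabla f_t-\nabla\bar f_e\|\ge\tfrac14\|\nabla f_t\|^2-\|\nabla f_t-\nabla\bar f_e\|^2 .
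\]
It follows that
\begin{equation}\label{nc1}
\sum_e\E_e\zeta_e\ge\frac\Delta4-8NLn_0V-\frac{NL\eta}2\sum_e\E_e\|G_e\|^2 .
\end{equation}
By Lemma \ref{l5} and (\ref{small}), $|\zeta_e|\lesssim n_0B$ and
\[
\Var_e\zeta_e\lesssim n_0\Phi^2\|\nabla\bar f_e(x_e)\|^2+(\eta n_0B)^2\,\E_e\|G_e\|^2 .
\]
Apply (\ref{free}) with $\omega=c/(n_0B)$. We have $\Phi^2\le B$, $\eta n_0B\le1$ and $\sum_e\|\nabla\bar f_e(x_e)\|^2\le\Delta$. So a small constant $c$ ensures
\[
\omega\sum_e\Var_e\zeta_e\le\frac\Delta8+\eta\sum_e\E_e\|G_e\|^2 .
\]
Combining this with (\ref{second}), (\ref{free}) and (\ref{nc1}) yields
\[
\Delta\lesssim\frac V\eta+n_0V+n_0B\vartheta+\eta T\Phi^2+\eta n_0\Delta .
\]
By (\ref{small}), for large $A$ the last term can be absorbed, and the second and third terms are each at most $V/\eta$. Hence, with probability at least $1-\delta$,
\[
\NREG\le N\Delta\lesssim\frac V\eta+\eta T\Phi^2=2\Phi\sqrt{TV}. \qquad\square
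\]

\end{document}
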